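\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The maximal region of attraction of exact bilinear Koopman models: undecidability and universality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koopman-based controllers are designed for a bilinear model of the plant and come with a certified region of attraction. We ask how close this region can be brought to the largest possible one when the model is exact and known. We consider continuous-time single-input bilinear systems with rational coefficients, a stabilizable linear part, and one fixed, large dimension. We prove that no algorithm can distinguish two cases: a smooth static feedback of arbitrarily small amplitude stabilizes the origin globally, or some state of norm one cannot be steered to the origin by any input. Hence, every sound and terminating design procedure is arbitrarily conservative on some plants. Neither the degree of a polynomial Lyapunov certificate for the unit ball nor the model accuracy it requires has a computable bound. Further, for rational polynomial plants with an invariant dictionary and a stabilizable linearization, the rational coordinate sections of the null-controllable set are exactly the effectively open sets. The undecidable instances are sensitive to model errors. For multi-input systems of dimension $N$, however, the distinction remains NP-hard when a bounded feedback has to tolerate a proportional error of order $1/N$.
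\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} Koopman approach to control rests on the hope that a nonlinear plant becomes tractable in the right coordinates. If a finite dictionary of observables is invariant, a control-affine plant turns into a bilinear system whose matrices can be found by linear regression, see~\cite{overview} for a survey.

Str\"asser, Schaller, Worthmann, Berberich, and Allg\"ower~\cite{source} turned this idea into a design with closed-loop guarantees. Assuming invariance, they bound the estimation error proportionally to the state and the input, enclose the lifted state in an ellipsoid, and solve linear matrix inequalities (LMIs). The result is a feedback together with a certified region of attraction (RoA). Much of~\cite{source} is devoted to enlarging this region, by gain scheduling and by adapting the ellipsoid to the lifting. Later work pursues the same aim through sum-of-squares programs~\cite{sos} and operator inequalities~\cite{tang}, or refines the error analysis~\cite{kernel,sattar}. Some limits of particular ingredients are known. Exact bilinear embeddings require a finite-dimensional Lie algebra~\cite{katayama}, and quadratic control Lyapunov functions for bilinear models can be very restrictive~\cite{hanna}.

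These works leave a basic question open. Suppose that the dictionary is invariant, the model error is zero, and any controller and any amount of computation are allowed. Can one then find an RoA that is comparable to the largest one?

Complexity theory gives partial answers. Controllability of bilinear systems is NP-hard to decide~\cite{sontag,kawski}, and so are many stability questions for polynomial vector fields~\cite{ahmadi}. Undecidability is known for matrix products and hybrid systems~\cite{blondel}, and for the stabilizability of discrete-time switched systems~\cite{jungers}. Basins of attraction of general computable systems can be noncomputable~\cite{zhong}. Closest to our work, Ouaknine, Pouly, Sousa-Pinto, and Worrell~\cite{ouaknine} use Hilbert's tenth problem to show that the solvability of $e^{A_1t_1}\cdots e^{A_kt_k}=C$ is undecidable. This is an exact equation for a prescribed sequence of modes. In stabilization, arbitrary measurable inputs compete, and with a stabilizable linear part it suffices to come near the target. To the best of our knowledge, the decidability of stabilizability for continuous-time bilinear systems has not been settled before.

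In this work, we answer the question in the negative. We construct single-input bilinear systems of one fixed dimension, with rational coefficients and a stabilizable linear part. Each of them is either globally stabilized by a smooth, arbitrarily small static feedback, or has a state of norm one that no input steers to the origin. No algorithm can tell the two cases apart (Theorem~\ref{thm:main}). We also determine which shapes the maximal RoA can have. Among rational polynomial plants with a stabilizable linearization, an invariant dictionary places no restriction on its sections (Theorem~\ref{thm:universal}). Finally, for multi-input systems, the gap stays NP-hard under an error bound that is inversely proportional to the dimension (Theorem~\ref{thm:np}).

The proofs use three classical tools: the Diophantine representation of computably enumerable sets~\cite{matiyasevich}, Richardson's way of enforcing integrality by trigonometric terms~\cite{richardson}, and the bilinear realization of finite Volterra series~\cite{brockett}. The new element is a system that converts the sign of a Volterra kernel into global feedback stabilizability (Theorem~\ref{thm:dichotomy}).

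The paper is organized as follows. Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:barrier} constructs and analyzes the system just mentioned, and Section~\ref{sec:undecidable} derives undecidability. Section~\ref{sec:shapes} treats the shape of the maximal RoA, and Section~\ref{sec:np} treats nonzero error bounds. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} concludes.

\emph{Notation:} We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\otimes$ for the Kronecker product, and $[a:b]=[a,b]\cap\Z$. The unit ball is closed. A rational ball is an open ball with rational center and radius.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setting}

We consider plants
\begin{equation}\label{eq:plant}
\dot x=f(x)+\sum_{i=1}^m g_i(x)u_i,\qquad f(0)=0,
\end{equation}
on $\R^n$ with smooth vector fields. Inputs are measurable and locally bounded, and take values in a set $\U\subseteq\R^m$ with $0$ in its interior. The following is the invariance assumption of~\cite{source}, stated for the generators and on all of $\R^n$.

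\begin{assumption}\label{ass:inv}
There is a finite-dimensional space $\mathbb V$ of smooth functions that contains the constants and the coordinates, and contains $\nabla\phi^\top f$ and $\nabla\phi^\top g_i$ for all $\phi\in\mathbb V$ and $i\in[1:m]$.
\end{assumption}

If $z=\hat\Phi(x)\in\R^N$ collects a basis of the functions in $\mathbb V$ that vanish at the origin, then
\begin{equation}\label{eq:bilinear}
\dot z=Az+B_0u+\sum_{i=1}^m u_iB_iz+r
\end{equation}
holds with $r=0$. When the matrices are estimated from data,~\cite{source} works with a remainder that satisfies
\begin{equation}\label{eq:error}
\|r\|\le c_r(\|z\|+\|u\|).
\end{equation}
The LMIs of~\cite{source} require $(A,B_0)$ to be stabilizable. By a \emph{bilinear system} we mean~\eqref{eq:bilinear} with $r=0$. Such a system is itself a plant that satisfies Assumption~\ref{ass:inv}, where $\mathbb V$ may consist of the polynomials up to any positive degree.

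The \emph{null-controllable set} $\cD(\U)$ consists of the initial states from which some $\U$-valued input yields $x(t)\to0$ as $t\to\infty$. It contains the RoA of every controller with values in $\U$, and we also call it the \emph{maximal RoA}. A feedback $\mu$ with $\mu(0)=0$ is \emph{globally stabilizing} if it makes the origin globally asymptotically stable and locally exponentially stable.

\subsection{Computability}

A subset of $\Z^l$ is \emph{computably enumerable} (c.e.) if an algorithm lists its elements. We fix the halting set $\cH\subset\N$, which is c.e.\ but not decidable. A set $S\subseteq\R^p$ is \emph{effectively open} if it is the union of a family of rational balls listed by an algorithm. We use two classical theorems.
\begin{itemize}
\item \emph{Davis--Putnam--Robinson--Matiyasevich}~\cite{matiyasevich}: for every c.e.\ set $\mathcal E\subseteq\Z^l$ there is an integer polynomial $R$ such that $n\in\mathcal E$ if and only if $R(n,n')=0$ for some integer vector $n'$.
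\item \emph{Tarski}~\cite{tarski}: the truth of first-order sentences about real numbers, built from polynomial inequalities with rational coefficients, is decidable.
\end{itemize}

\section{A bilinear system with a barrier}\label{sec:barrier}

In this section, we build a system with a hyperplane across which the input cannot push the state directly. The state can cross it only through the output of a stable filter. Section~\ref{sec:filter} constructs the filter, and Section~\ref{sec:dichotomy} shows that the sign of its kernel decides global stabilizability.

\subsection{A stable filter with a prescribed kernel}\label{sec:filter}

Fix integers $k,J\ge1$, and set $q=3(J+1)$ and $D=2k+2$. Let $e(t)\in\R^q$ have the entries
\[
t^je^{-3t},\quad t^je^{-3t}\cos t,\quad t^je^{-3t}\sin t,\qquad j\in[0:J].
\]
Then $\dot e=Ee$ for an integer matrix $E$ whose eigenvalues have real part $-3$, and $e(0)$ is an integer vector. For $c\in\R^{q^k}$, we define the kernel
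\begin{equation}\label{eq:kernel}
h_c(\tau)=c^\top\bigl(e(\tau_1)\otimes\cdots\otimes e(\tau_k)\bigr),\qquad \tau\in[0,\infty)^k.
\end{equation}
Let $\K$ be the space of all $c$ for which $h_c(\tau)=0$ whenever some $\tau_i=0$.

Consider the cascade
\begin{equation}\label{eq:cascade}
\dot\sigma=-3\sigma+u,\qquad
\dot\eta_l=E_l\eta_l+\sigma^2\eta_{l-1}\otimes e(0),
\end{equation}
where $l\in[1:k]$, $\eta_0=1$, $\eta_l\in\R^{q^l}$, and $E_l=I_{q^{l-1}}\otimes E$. The observables $\xi_{l,j}=\sigma^j\eta_l$, with $l\in[0:k]$ and $j\in[0:D-2l]$, satisfy
\begin{equation}\label{eq:filter}
\dot\xi_{l,j}=(E_l-3jI)\xi_{l,j}+\xi_{l-1,j+2}\otimes e(0)+ju\,\xi_{l,j-1}.
\end{equation}
Here $E_0=0$, $\xi_{0,0}=1$, and terms with a negative index are absent.

From now on, we treat the blocks $\xi_{l,j}$ with $(l,j)\ne(0,0)$ as independent states and stack them in lexicographic order. Then~\eqref{eq:filter} is a bilinear system with integer matrices, to which we attach an output:
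\begin{equation}\label{eq:filter2}
\dot\xi=A_\xi\xi+b_\xi u+uB_\xi\xi,\qquad \omega=c^\top\xi_{k,2}.
\end{equation}
The vector $b_\xi$ is the unit vector of the coordinate $\xi_{0,1}$.

\begin{lemma}\label{lem:filter}
The filter~\eqref{eq:filter2} has the following properties.
\begin{enumerate}
\item[(i)] If $\xi(0)=0$, then
\begin{multline}\label{eq:volterra}
\omega(t)=\sigma(t)^2\int_{0<t_1<\dots<t_k<t}\;\prod_{i=1}^k\sigma(t_i)^2\\
\times h_c(t_2-t_1,\dots,t-t_k)\dd t_1\cdots\mathrm dt_k,
\end{multline}
where $\dot\sigma=-3\sigma+u$ and $\sigma(0)=0$.
\item[(ii)] For $\eps>0$, multiplying $u$ by $\eps$ and each $\xi_{l,j}$ by $\eps^{2l+j}$ maps solutions to solutions and multiplies $\omega$ by $\eps^D$.
\item[(iii)] There is $C_0=C_0(k,J)$ such that, whenever $|u|\le1$, the transition matrix $\Psi$ of $A_\xi+u(t)B_\xi$ satisfies $\|\Psi(t,s)\|\le C_0e^{-2(t-s)}$ for $t\ge s$. If $|u|\le\delta\le1$ on $[s,t]$, then
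\begin{equation}\label{eq:iss}
\begin{aligned}
\|\xi(t)\|&\le C_0\bigl(e^{-2(t-s)}\|\xi(s)\|+\delta\bigr),\\
|\omega(t)|&\le C_0\|c\|\bigl(e^{-2(t-s)}\|\xi(s)\|+\delta^D\bigr).
\end{aligned}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
If $\xi(0)=0$, uniqueness of solutions gives $\xi_{l,j}=\sigma^j\eta_l$, where $(\sigma,\eta)$ solves~\eqref{eq:cascade} from zero. We have
\[
\eta_l(t)=\int_0^t\sigma(s)^2\,\eta_{l-1}(s)\otimes e(t-s)\dd s,
\]
and iterating this formula gives (i). For (ii), observe that all terms of~\eqref{eq:filter} scale by $\eps^{2l+j}$.

The matrix $A_\xi+uB_\xi$ is block lower triangular. Its diagonal blocks are constant, with eigenvalues of real part at most $-3$, and its other blocks are bounded for $|u|\le1$. By induction over the blocks, $\|\Psi(t,s)\|$ is at most $e^{-3(t-s)}$ times a fixed polynomial in $t-s$. This yields $C_0$.

Finally, write $\xi(t)=\Psi(t,s)\xi(s)+\xi^0(t)$, where $\xi^0$ is the solution with $\xi^0(s)=0$. Variation of constants gives $\|\xi^0(t)\|\le C_0\delta/2$. By (ii), the output of $\xi^0$ is $\delta^D$ times the output for the input $u/\delta$. This proves~\eqref{eq:iss}.
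\end{proof}

By~\eqref{eq:volterra}, a nonnegative kernel gives a nonnegative output from $\xi(0)=0$, whatever the input. The next lemma shows that a single negative value of the kernel can be exploited.

\begin{lemma}\label{lem:pulse}
Let $c\in\K$, and suppose that $h_c$ takes a negative value.
\begin{enumerate}
\item[(i)] For every $\lambda\ge0$, there are $T_0>0$ and a smooth function $\sigma_0$, compactly supported in $(0,T_0)$ and with zero integral, with the following property. For $u=\dot\sigma_0+3\sigma_0$ and $\xi(0)=0$, the output vanishes for $t\ge T_0$, and $\int_0^{T_0}e^{-\lambda t}\omega(t)\dd t<0$.
\item[(ii)] There are a smooth periodic input $v$, with zero mean and $|v|\le1/20$, and a corresponding periodic solution $\bar\xi$ whose output $\bar\omega$ has negative mean.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h_c(\tau^*)<0$. Since $c\in\K$, all $\tau_i^*$ are positive. Set $s_1=1$, $s_{i+1}=s_i+\tau_i^*$, and $T_0=s_{k+1}+1$. Take an odd smooth function $\varphi$, compactly supported in $(-1,1)$, with $\int\varphi^2=1$. Define
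\[
\sigma_0(t)=\delta^{-1/2}\sum_{i=1}^{k+1}\varphi\bigl((t-s_i)/\delta\bigr).
\]
As $\delta\to0$, the measure $\sigma_0^2\dd t$ converges weakly to the sum of the unit masses at $s_1,\dots,s_{k+1}$.

For $t_1\le\dots\le t_{k+1}$, let
\[
H(t_1,\dots,t_{k+1})=e^{-\lambda t_{k+1}}h_c(t_2-t_1,\dots,t_{k+1}-t_k),
\]
and let $H=0$ elsewhere. Because $c\in\K$, the function $H$ is continuous and vanishes unless its arguments are strictly increasing. By~\eqref{eq:volterra}, the integral in (i) is the integral of $H$ against the $(k+1)$-fold product of $\sigma_0^2\dd t$. It therefore converges to the sum of $H$ over $\{s_1,\dots,s_{k+1}\}^{k+1}$. Only one of these tuples is strictly increasing, so the limit is $e^{-\lambda s_{k+1}}h_c(\tau^*)<0$. A small $\delta$ gives (i).

For (ii), take $\sigma_0$ for $\lambda=0$, and let $\bar\sigma$ be its $T$-periodic extension for some $T>T_0$. With $\bar\eta_0=1$, the functions
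\[
\bar\eta_l(t)=\int_{-\infty}^t\bar\sigma(s)^2\,\bar\eta_{l-1}(s)\otimes e(t-s)\dd s
\]
are $T$-periodic and bounded uniformly in $T$. Together with $\bar\sigma$, they solve~\eqref{eq:cascade} for the zero-mean input $v=\dot{\bar\sigma}+3\bar\sigma$. Put $\bar\xi_{l,j}=\bar\sigma^j\bar\eta_l$.

On $[T_0,T]$ we have $\bar\sigma=0$, so $\bar\omega=0$ and $\bar\eta_1,\dots,\bar\eta_k$ decay exponentially. Hence $\bar\eta_l(0)=\bar\eta_l(T)\to0$ as $T\to\infty$ for $l\ge1$. By continuous dependence on the initial state, $\int_0^T\bar\omega=\int_0^{T_0}\bar\omega$ tends to the negative number from (i). We fix a large $T$ and reduce the amplitude by Lemma~\ref{lem:filter}(ii).
\end{proof}

\subsection{The sign of the kernel decides stabilizability}\label{sec:dichotomy}

For $c\in\K$, let $\Sigma(c)$ be the system with state $z=(\xi,y_1,y_2)$ that consists of~\eqref{eq:filter2} and
\begin{equation}\label{eq:barrier}
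\dot y_1=(1+y_1)u-\omega,\qquad \dot y_2=y_1.
\end{equation}
This is a single-input bilinear system, and $c$ enters only one row of its matrix $A$. We write $Y=1+y_1$, so that
\[
\dot Y=uY-\omega.
\]
The origin has $Y=1$, and the barrier is the hyperplane $Y=0$.

\begin{theorem}\label{thm:dichotomy}
For every $c\in\K$, the pair $(A,B_0)$ of $\Sigma(c)$ is stabilizable. Moreover, the following holds.
\begin{enumerate}
\item[(a)] If $h_c\ge0$, then the state $(0,-1,0)$ is not in $\cD(\R)$, and
\begin{equation}\label{eq:cone}
\cD([-1,1])\subseteq\{z\mid y_1>-1-C_0\|c\|\|\xi\|\}.
\end{equation}
\item[(b)] Otherwise, for every $\rho>0$ there is a globally stabilizing $C^\infty$ feedback $\mu(y_1,y_2)$ with $|\mu|\le\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof has five parts. The first treats the linearization, the second proves (a), and the remaining three prove (b).

\textit{Part I: Linearization:} In the linearization of~\eqref{eq:filter}, the blocks other than $\xi_{0,1}$ depend neither on $u$ nor on $\xi_{0,1}$, and they form an exponentially stable system. Let $u=-k_1y_1-k_2y_2$ with $k_1,k_2>0$. Then these blocks drive the stable system $\dot y_1=-k_1y_1-k_2y_2-\omega$, $\dot y_2=y_1$, which in turn drives $\dot\xi_{0,1}=-3\xi_{0,1}+u$. Hence, the closed-loop matrix is Hurwitz.

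\textit{Part II: A nonnegative kernel closes the barrier:} We have
\begin{equation}\label{eq:voc}
Y(t)\,e^{-\int_0^tu}=Y(0)-\int_0^te^{-\int_0^su}\,\omega(s)\dd s.
\end{equation}
If $\xi(0)=0$, then $\omega\ge0$ by~\eqref{eq:volterra}. Thus $Y(0)=0$ implies $Y(t)\le0$ for all $t$ and all inputs, which excludes convergence to the origin.

If $\xi(0)$ is arbitrary and $|u|\le1$, then $\xi(s)$ differs from the zero-state solution by $\Psi(s,0)\xi(0)$. Therefore $\omega(s)\ge-C_0\|c\|e^{-2s}\|\xi(0)\|$. The right-hand side of~\eqref{eq:voc} is then at most $Y(0)+C_0\|c\|\|\xi(0)\|$, which proves~\eqref{eq:cone}.

\textit{Part III: The feedback:} Take $v$, $\bar\xi$, and $\bar\omega$ from Lemma~\ref{lem:pulse}(ii), and let $-\beta<0$ be the mean of $\bar\omega$. Choose smooth cutoff functions $\chi_0,\chi_1:\R\to[0,1]$, where $\chi_0$ equals one on $[-\frac18,\frac18]$ and is supported in $(-\frac14,\frac14)$, and $\chi_1$ equals one on $[\frac12,\frac32]$ and is supported in $(\frac14,2)$. Choose a bounded smooth function $\alpha$ with
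\begin{align*}
\alpha(Y)&=Y&&\text{on }[-\tfrac14,\tfrac14],\\
Y\alpha(Y)&=1-Y&&\text{on }[\tfrac12,\tfrac32],\\
Y\alpha(Y)&\ge\tfrac1{16}&&\text{on }(-\infty,-\tfrac14]\cup[\tfrac14,\tfrac12],\\
Y\alpha(Y)&\le-\tfrac1{16}&&\text{on }[\tfrac32,\infty).
\end{align*}
Such a function is obtained by gluing $-1$, $Y$, $(1-Y)/Y$, and $-1$, in this order, with a partition of unity. We define
\begin{multline}\label{eq:feedback}
\mu=\eps\Bigl[\alpha(Y)-\frac{\eps}{4}\,\frac{\chi_1(Y)}{Y}\tanh y_2\\
+\chi_0(Y)(1-Y)\,v(-y_2)\Bigr].
\end{multline}

Below, $C$ denotes constants that depend neither on $\eps\in(0,1]$ nor on the trajectory. We take $\eps$ small in terms of these constants, $\beta$, and $\rho$. In particular, $|\mu|\le C\eps\le\min\{1,\rho\}$, so all closed-loop solutions exist for all $t\ge0$. The linear part of $\mu$ is $-\eps y_1-\eps^2y_2/4$. By Part~I, the origin is locally exponentially stable, and it remains to show that every solution converges to it.

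Fix a solution. By~\eqref{eq:iss}, eventually $|\omega|\le C\eps^D\le\eps/256$. For $\frac18\le|Y|\le\frac14$,
\[
Y\mu\ge\eps|Y|\bigl(|Y|-\tfrac54\cdot\tfrac1{20}\bigr)\ge\eps/128.
\]
By the choice of $\alpha$, we also have $Y\mu\ge\eps/128$ on $(-\infty,-\frac14]\cup[\frac14,\frac12]$, and $Y\mu\le-\eps/128$ on $[\frac32,\infty)$. So, eventually, $\dot Y\ge\eps/256$ on $(-\infty,-\frac18]\cup[\frac18,\frac12]$ and $\dot Y\le-\eps/256$ on $[\frac32,\infty)$. From some time $t_1$ on, $Y$ therefore stays in $[-\frac18,\frac18]$ or stays in $[\frac12,\frac32]$.

\textit{Part IV: No solution stays near the barrier:} Suppose that $|Y|\le\frac18$ for all $t\ge t_1$. Then $\theta=-y_2$ serves as a clock, because $\dot\theta=1-Y\ge\frac78$. The input is $u=\eps\tilde u$, where
\[
\tilde u=Y+(1-Y)v(\theta),\qquad|\tilde u|\le1.
\]
Let $\tilde\xi_{l,j}=\eps^{-(2l+j)}\xi_{l,j}$, which solves~\eqref{eq:filter} for the input $\tilde u$. The difference $\Delta=\tilde\xi-\bar\xi(\theta)$ satisfies
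\[
\dot\Delta=(A_\xi+\tilde uB_\xi)\Delta+Y\bigl[(1-v)(B_\xi\bar\xi+b_\xi)+\bar\xi'\bigr](\theta).
\]
The bracket is periodic and hence bounded. Lemma~\ref{lem:filter}(iii) gives
\begin{equation}\label{eq:tracking}
\int_{t_1}^t\|\Delta\|\dd s\le C\|\Delta(t_1)\|+C\int_{t_1}^t|Y|\dd s.
\end{equation}

Let $\Gamma$ be a primitive of $v$. It is bounded because $v$ has zero mean. Thus $Z=Ye^{-\eps\Gamma(\theta)}$ is bounded as well. Since $\dot Y=\eps Y^2+\eps v(\theta)\dot\theta\,Y-\omega$, we obtain
\[
\dot Z=e^{-\eps\Gamma(\theta)}\Bigl(\eps Y^2-\eps^D\bigl(\bar\omega(\theta)+c^\top\Delta_{k,2}\bigr)\Bigr).
\]
Using $|e^{-\eps\Gamma}-1|\le C\eps$ and $1=\dot\theta+Y$, we deduce
\[
\dot Z\ge\tfrac\eps2Y^2-\eps^D\bigl(\bar\omega(\theta)\dot\theta+C\eps+C|Y|+C\|\Delta\|\bigr).
\]
Moreover, $\int_{t_1}^t\bar\omega(\theta)\dot\theta\dd s\le C-\frac78\beta(t-t_1)$. Together with~\eqref{eq:tracking}, this yields
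\[
Z(t)\ge Z_1+\int_{t_1}^t\Bigl[\tfrac\eps2Y^2-C\eps^D|Y|+\eps^D\bigl(\tfrac78\beta-C\eps\bigr)\Bigr]\dd s
\]
for a number $Z_1$ that does not depend on $t$. The sum of the first two terms in the bracket is at least $-C^2\eps^{2D-1}/2$. As $D>1$, the bracket is at least $\beta\eps^D/2$ for small $\eps$. Hence $Z(t)\to\infty$, a contradiction.

\textit{Part V: Convergence:} We now know that $Y\in[\frac12,\frac32]$ for $t\ge t_1$. We finish with an asymptotic small-gain argument in the spirit of~\cite{teel}. Let $\kappa=\eps/4$ and $\zeta=y_1+\kappa\tanh y_2$. Then $|\zeta|\le1$, $uY=-\eps\zeta$, and
\[
\dot\zeta=-\eps\zeta-\omega+\frac{\kappa y_1}{\cosh^2y_2},\qquad \dot y_2=\zeta-\kappa\tanh y_2.
\]
Put $\bar\zeta=\limsup_{t\to\infty}|\zeta|$. The second equation gives $\limsup\kappa|\tanh y_2|\le\bar\zeta$, and hence $\limsup|y_1|\le2\bar\zeta$. Since $|u|\le2\eps|\zeta|$ and $\bar\zeta\le1$, the estimate~\eqref{eq:iss} gives $\limsup|\omega|\le C\eps^D\bar\zeta$. The first equation then implies
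\[
\eps\bar\zeta\le C\eps^D\bar\zeta+2\kappa\bar\zeta=\bigl(C\eps^{D-1}+\tfrac12\bigr)\eps\bar\zeta.
\]
For small $\eps$, this forces $\bar\zeta=0$. Thus $y_1$, $y_2$, and $u$ tend to zero, and so does $\xi$ by~\eqref{eq:iss}.
\end{proof}

Theorem~\ref{thm:dichotomy} leaves no intermediate case. Statement (a) excludes every controller, including unbounded, discontinuous, and dynamic ones. Statement (b) needs only a small smooth static feedback, however slightly negative the kernel is.

\begin{remark}\label{rem:poly}
On a compact set of initial states, the feedback in (b) can be taken polynomial. It then has the form $K\hat\Phi$ used in~\cite{source}, for an invariant dictionary. Indeed, a quadratic Lyapunov function on a small ellipsoid remains valid under $C^1$-small changes of $\mu$ that keep $\mu(0)=0$. All solutions from the compact set reach the interior of this ellipsoid within a common time and stay in a bounded set. The claim follows from polynomial approximation in $C^1$ and continuous dependence.
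\end{remark}

\section{Undecidability of feedback design}\label{sec:undecidable}

We first show that the sign of $h_c$ can express membership in any effectively open set. We then state the main theorem and its consequences.

\subsection{Encoding arithmetic in the kernel}

The next lemma adapts Richardson's construction~\cite{richardson}. Two additional variables avoid the constant $\pi$ among the coefficients.

\begin{lemma}\label{lem:richardson}
Let $Q(x,n)$ be an integer polynomial in $x\in\R^p$ and further variables $n$. There are $k$, $J$, and a polynomial map $c:\R^p\to\K$ with integer coefficients such that, for each $x$:
\begin{enumerate}
\item[(i)] if $Q(x,n)\le-1$ for some integer vector $n$, then $h_{c(x)}$ takes a negative value;
\item[(ii)] if $Q(x,n)\ge0$ for all integer vectors $n$, then $h_{c(x)}\ge0$;
\item[(iii)] $h_{c(x)}$ takes a positive value.
\end{enumerate}
\end{lemma}

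\begin{proof}
We replace each entry of $n$ by a difference of two new variables. We may then assume that the vector $n$ in (i) has positive entries. Let $k-2$ be the number of entries of $n$, and let the integer $d\ge1$ exceed the degree of $Q$. Define
\begin{align*}
\tilde Q(x,\tau)&=\tau_1^d\,Q(x,\tau_3/\tau_1,\dots,\tau_k/\tau_1),\\
\Pi(\tau)&=(\tau_1+\tau_2-7)^2+\sum_{i\ne2}(1-\cos\tau_i).
\end{align*}
Then $\tilde Q$ is an integer polynomial that vanishes for $\tau_1=0$. Let $G(x,\tau)$ be the maximum of $\|\nabla_\tau\tilde Q(x,\cdot)\|$ on the closed ball of radius one around $\tau$. For sufficiently large integers $M_1$ and $M_2$,
\[
M:=M_1(1+\|x\|^2+\|\tau\|^2)^{M_2}\ge5\bigl(|\tilde Q|+G^2\bigr)
\]
holds everywhere. Set
\begin{equation}\label{eq:F}
F(x,\tau)=1+\tilde Q(x,\tau)+M(x,\tau)\Pi(\tau).
\end{equation}
This function is affine in the $\cos\tau_i$, with integer polynomials as coefficients. Choose $J$ such that these polynomials have degree at most $J-2$ in each $\tau_i$. Expanding
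\begin{equation}\label{eq:hF}
h_{c(x)}(\tau)=\tau_1\cdots\tau_k\,e^{-3(\tau_1+\dots+\tau_k)}F(x,\tau)
\end{equation}
in the form~\eqref{eq:kernel} defines an integer polynomial map $c$ with values in $\K$.

In case (i), the point $\tau=(2\pi,7-2\pi,2\pi n)$ has positive entries, and $\Pi(\tau)=0$. Hence $F\le1-(2\pi)^d<0$ there. If $\Pi(\tau)\ge\frac15$, then $F\ge1$ by the choice of $M$. This proves (iii), and it reduces (ii) to points with $\Pi(\tau)<\frac15$.

For such a point, obtain $\hat\tau$ by rounding each $\tau_i$, $i\ne2$, to a nearest multiple of $2\pi$. Since $1-\cos s\ge s^2/5$ on $[-\pi,\pi]$, we have $\|\tau-\hat\tau\|^2\le5\Pi<1$. Since $\tau_2\ge0$, we also have $0\le\tau_1<8$, so $\hat\tau_1\in\{0,2\pi\}$. In both cases the hypothesis of (ii) gives $\tilde Q(x,\hat\tau)\ge0$. The mean value theorem now yields
\[
F\ge1-G\sqrt{5\Pi}+5G^2\Pi>0.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:encode}
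For every effectively open set $S\subseteq\R^p$, there is a map $c$ as in Lemma~\ref{lem:richardson} such that $x\in S$ if and only if $h_{c(x)}$ takes a negative value.
\end{proposition}

\begin{proof}
Let $\mathcal E$ consist of all $(\nu,n)\in\Z\times\Z^p$ with $\nu\ge1$ for which the open ball of radius $(p+1)/\nu$ around $n/\nu$ lies in one of the listed balls of $S$. This set is c.e., so it is represented by an integer polynomial $R(\nu,n,n')$. Put
\[
Q=\|\nu x-n\|^2+(p+1)\bigl(R(\nu,n,n')^2-1\bigr).
\]
If $x\in S$, take $\nu$ large and let $n$ be an integer vector nearest to $\nu x$. Then $(\nu,n)\in\mathcal E$, and a suitable $n'$ gives $Q\le p/4-p-1\le-1$.

If $x\notin S$, consider any integer point $(\nu,n,n')$. Either $R\ne0$, or $(\nu,n)\in\mathcal E$ and hence $\|\nu x-n\|\ge p+1$. In both cases $Q\ge0$. The claim follows from Lemma~\ref{lem:richardson}.
\end{proof}

\subsection{Main result}

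\begin{theorem}\label{thm:main}
There are an integer $N$, integer matrices $B_0\in\Z^{N\times1}$ and $B_1\in\Z^{N\times N}$, and a computable bounded sequence of rational matrices $A_a$, $a\in\N$, that differ only in one row, such that every pair $(A_a,B_0)$ is stabilizable and the systems
\[
\Sigma_a:\quad\dot z=A_az+B_0u+uB_1z
\]
have the following properties.
\begin{enumerate}
\item[(a)] If $a\notin\cH$, then a state of norm one lies outside $\cD(\R)$.
\item[(b)] If $a\in\cH$, then for every $\rho>0$ there is a globally stabilizing $C^\infty$ static feedback with $|\mu|\le\rho$.
\end{enumerate}
In particular, for single-input rational bilinear systems of dimension $N$ with a stabilizable linear part, and for any fixed input set $\U$ with $0$ in its interior, each of the following is undecidable:
\begin{itemize}
\item whether a smooth globally stabilizing feedback with values in $\U$ exists;
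\item whether $\cD(\U)=\R^N$;
\item whether $\cD(\U)$ contains the unit ball.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:encode} to $S=\bigcup_{a\in\cH}(a-\frac12,a+\frac12)$. Let
\[
c_a=\frac{c(a)}{1+\|c(a)\|^2},\qquad\Sigma_a=\Sigma(c_a).
\]
The kernel $h_{c_a}$ takes a negative value exactly for $a\in\cH$. Theorem~\ref{thm:dichotomy} gives (a) and (b). Each of the three listed properties holds for $\Sigma_a$ if and only if $a\in\cH$.
\end{proof}

The gap is also visible in volume. Since $\|c_a\|\le1$, the inclusion~\eqref{eq:cone} is uniform in $a\notin\cH$. Consider the box in which $y_1\in[-L,1]$ and all other coordinates lie in $[-1,1]$. For $|u|\le1$, the null-controllable fraction of this box is $O(1/L)$ in case (a), and it equals one in case (b).

\subsection{Consequences for design procedures}

A \emph{design procedure} is an algorithm that receives a rational single-input bilinear system with a stabilizable linear part, terminates, and returns a rational radius. It is \emph{sound} if the closed ball of that radius around the origin always lies in $\cD(\R)$. Any terminating method that returns a controller and a ball inside its RoA is of this kind.

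A \emph{certificate of degree $d$} consists of real polynomials $V,\mu_1,\mu_2$ of degree at most $d$, with $V(0)=\mu_1(0)=0$, such that:
\begin{itemize}
\item the set $\Omega=\{V\le1\}$ is compact and contains the unit ball;
\item $\mu_2$ has no zero on $\Omega$;
\item $V>0$ and $\dot V<0$ hold on $\Omega\setminus\{0\}$ for $u=\mu_1/\mu_2$.
\end{itemize}
With a monomial dictionary, the Lyapunov functions and controllers of~\cite{source} have this polynomial and rational form.

\begin{corollary}\label{cor:design}
Let $\phi:\N\to\N\setminus\{0\}$ be computable.
\begin{enumerate}
\item[(i)] For every sound design procedure and every $\eps>0$, there is a globally stabilizable system of dimension $N$ for which the returned radius is smaller than $\eps$.
\item[(ii)] For infinitely many $a\in\cH$, the system $\Sigma_a$ has no certificate of degree $\phi(a)$.
\item[(iii)] For infinitely many $a\in\cH$, there is a linear remainder $r$ that satisfies~\eqref{eq:error} with $c_r=1/\phi(a)$ and for which the perturbed system $\Sigma_a$ has a state of norm one outside $\cD(\R)$.
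\end{enumerate}
\end{corollary}

\begin{proof}
(i) We may take $\eps$ rational. Scaling the state of $\Sigma_a$ by $\eps$ gives the system $(A_a,\eps B_0,B_1)$. For $a\notin\cH$, soundness forces a radius below $\eps$. If the radius were at least $\eps$ for all $a\in\cH$, then $\cH$ would be decidable.

(ii) By Tarski's theorem, it is decidable whether $\Sigma_a$ has a certificate of degree $\phi(a)$. A certificate places the unit ball in $\cD(\R)$, so none exists for $a\notin\cH$. If one existed for all but finitely many $a\in\cH$, then $\cH$ would be decidable.

(iii) Let $W(\tau)=\prod_i(1+\tau_i)^{J-1}$, and let $w\in\K$ be the integer vector obtained from~\eqref{eq:hF} with $W$ in place of $F$. Set
\[
\delta_a=\frac1{\phi(a)\|w\|^2},\qquad c_a'=\frac{c(a)+\delta_aw}{1+\|c(a)\|^2}.
\]
Then $\|c_a'-c_a\|\le1/\phi(a)$, so $\Sigma(c_a')$ is a perturbation of $\Sigma_a$ of the required kind. By Theorem~\ref{thm:dichotomy}(a), it suffices to show that $F(a,\cdot)+\delta_aW\ge0$ for infinitely many $a\in\cH$.

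By the choice of $J$, we have $|F(a,\tau)|\le C_aW(\tau)/\prod_i(1+\tau_i)$ for a computable integer $C_a$. So if $F(a,\cdot)+\delta_aW$ is negative at $\tau$, then $\tau\in[0,C_a/\delta_a]^k$. Since $W\ge1$, the minimum of $F(a,\cdot)$ on this box is then below $-\delta_a$. For $a\notin\cH$, the minimum is nonnegative. It can be computed to accuracy $\delta_a/3$ on a grid. Hence, if only finitely many $a\in\cH$ had the required property, then $\cH$ would be decidable.
\end{proof}

Statement (i) says that no terminating refinement of the LMIs removes their conservatism. Statement (iii) complements the data requirement in~\cite{source}, which gives an explicit number of samples for a prescribed $c_r$. Even for globally stabilizable systems, no computable rule tells how small $c_r$ must be before a robust design can cover the unit ball.

\subsection{Systems without a stabilizable linear part}

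It is natural to look for a test that replaces the stabilizability of $(A,B_0)$ by a necessary and sufficient condition for local null-controllability. No such test is computable. Let $\Sigma_a'$ consist of the filter~\eqref{eq:filter2} with $c=c_a$ and the single equation $\dot y=-\omega$.

\begin{proposition}\label{prop:local}
If $a\notin\cH$, then the set $\cD(\R)$ of $\Sigma_a'$ contains no neighborhood of the origin. If $a\in\cH$, then for every $\rho>0$ all states can be steered asymptotically to the origin with $|u|\le\rho$, in such a way that $\sup_t\|z(t)\|\to0$ as $z(0)\to0$.
\end{proposition}

\begin{proof}
If $a\notin\cH$ and $\xi(0)=0$, then $y$ is nonincreasing. Hence no state $(0,y)$ with $y<0$ is null-controllable.

If $a\in\cH$, the kernel takes both signs. We apply Lemma~\ref{lem:pulse}(i) to $c_a$ and $-c_a$ with $\lambda=0$, and scale by Lemma~\ref{lem:filter}(ii). This gives $\beta,T_0>0$ with the following property. Every $s\in[-\beta,\beta]$ is the integral of the zero-state output for an input supported in $[0,T_0]$ and bounded by $\min\{1,\rho\}|s/\beta|^{1/D}$. This output vanishes after $T_0$.

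Let $z(0)=(\xi^{(0)},y^{(0)})\ne0$. At the state $(\xi^{(i)},y^{(i)})$, apply the input for the number $s\in[-\beta,\beta]$ nearest to $y^{(i)}$. Then apply $u=0$ until $\|\xi^{(i+1)}\|\le2^{-i-1}\|z(0)\|$. By Lemma~\ref{lem:filter}(iii),
\[
|y^{(i+1)}|\le\max\{|y^{(i)}|-\beta,0\}+C_0\|\xi^{(i)}\|.
\]
Thus $y^{(i)}\to0$ and $\sup_i|y^{(i)}|\le(1+2C_0)\|z(0)\|$. During step $i$, the state is $O(\|\xi^{(i)}\|+|y^{(i)}|+|y^{(i)}|^{1/D})$, which proves the claim.
\end{proof}

\section{On the shape of the maximal region of attraction}\label{sec:shapes}

The regions certified in~\cite{source} are ellipsoids in the lifted space. In this section, we ask what an invariant dictionary implies about the shape of the maximal RoA. Throughout, $\U$ is either $\R$ or a compact interval with rational endpoints and $0$ in its interior. We call~\eqref{eq:plant} a \emph{regular polynomial plant} if $f$ and the $g_i$ are polynomials with rational coefficients and the linearization at the origin is stabilizable.

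\begin{lemma}\label{lem:open}
For a regular polynomial plant, $\cD(\U^m)$ is effectively open. A list of its balls can be generated from the coefficients.
\end{lemma}

\begin{proof}
There are a rational gain $K$ and a rational matrix $P\succ0$ such that, on $\{0<x^\top Px\le1\}$, the input $Kx$ lies in $\U^m$ and makes the derivative of $x^\top Px$ negative. Such a pair is found by enumeration and Tarski's theorem. Let $\Omega_0=\{x^\top Px<1\}$.

A state lies in $\cD(\U^m)$ if and only if some input steers it into $\Omega_0$ in finite time. Since $\Omega_0$ is open, piecewise constant inputs with rational values and durations suffice. Enumerate all such inputs, all rational balls, all integer bounds on the trajectory, and all rational step sizes. For each choice, compute the Euler polygon from the center of the ball, together with Gr\"onwall's bound on its distance from the solutions starting in the ball. List the ball if this proves that these solutions respect the bound and end in $\Omega_0$. Every listed ball lies in $\cD(\U^m)$. By convergence of the Euler method, every point of $\cD(\U^m)$ lies in a listed ball.
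\end{proof}

A \emph{section} of a set $\cD\subseteq\R^n$ is a set $\{x\in\R^p\mid(x,x^\circ)\in\cD\}$, where $p\le n$ and $x^\circ$ is a rational vector.

\begin{theorem}\label{thm:universal}
For $S\subseteq\R^p$, the following are equivalent.
\begin{enumerate}
\item[(i)] $S$ is effectively open.
\item[(ii)] $S$ is a section of $\cD(\U)$ for a single-input regular polynomial plant that satisfies Assumption~\ref{ass:inv}.
\item[(iii)] $S$ is a section of $\cD(\U^m)$ for some regular polynomial plant with any number $m$ of inputs.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii), and Lemma~\ref{lem:open} shows that (iii) implies (i). We prove in two parts that (i) implies (ii).

\textit{Part I: The plant:} Take $c$ from Proposition~\ref{prop:encode} and an integer $\lambda\ge\max\{1,\deg c\}$. Let $\hat c(w,w_0)=w_0^\lambda c(w/w_0)$, which is a homogeneous polynomial map. The plant has the state $(w,w_0,\sigma,\eta,y)$ and consists of~\eqref{eq:cascade} and
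\[
\dot w=-w,\quad\dot w_0=-w_0,\quad\dot y=(1+y)u-\sigma^2\hat c(w,w_0)^\top\eta_k.
\]
Its linearization is stabilized by $u=-y$. Let $\mathbb V$ be spanned by $y$ and by all products of a monomial in $(w,w_0)$ of degree at most $\lambda$ with an entry of $\sigma^j\eta_l$, where $l\in[0:k]$ and $j\in[0:D-2l]$. By~\eqref{eq:filter}, this space satisfies Assumption~\ref{ass:inv}.

\textit{Part II: The section:} Start at $(x,1,0,0,-1)$. Then $\hat c(w,w_0)=e^{-\lambda t}c(x)$, and $Y=1+y$ satisfies
\[
\dot Y=uY-e^{-\lambda t}\omega,\qquad Y(0)=0,
\]
where $\omega$ is given by~\eqref{eq:volterra} with $c=c(x)$. If $x\notin S$, then $\omega\ge0$. Thus $Y\le0$ for all times, and the state is not null-controllable.

If $x\in S$, let $u_0$ and $\omega_0$ be the input and output from Lemma~\ref{lem:pulse}(i). Fix $\rho\in(0,1]$ with $[-\rho,\rho]\subseteq\U$. For small $\eps>0$, the input $\eps u_0$ is bounded by $\rho$ and gives
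\[
Y_1:=Y(T_0)=-\eps^D\int_0^{T_0}e^{\eps\int_t^{T_0}u_0}\,e^{-\lambda t}\omega_0(t)\dd t>0.
\]
Next, apply $u=0$ until a time $t_1$. This keeps $\sigma=0$ and $Y=Y_1$. Then apply $\rho$ or $-\rho$ for the duration $|\log Y_1|/\rho$, so that the integral of this input is $-\log Y_1$. Afterwards, apply $u=0$ again.

By~\eqref{eq:iss}, $\omega$ is bounded independently of $t_1$. Hence $Y=1+O(e^{-\lambda t_1})$ throughout the last phase, while all other states tend to zero. For large $t_1$, the state therefore enters the set $\Omega_0$ from the proof of Lemma~\ref{lem:open}, so it is null-controllable.
\end{proof}

Assumption~\ref{ass:inv} is a strong restriction on the vector fields, since it forces a finite-dimensional Lie algebra~\cite{katayama}. Nevertheless, by Theorem~\ref{thm:universal}, the maximal RoA of every regular polynomial plant appears exactly as a section for a plant that satisfies the assumption. Taking $S$ as in the proof of Theorem~\ref{thm:main} gives one fixed plant with an invariant dictionary for which the null-controllability of integer states is undecidable.

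Lemma~\ref{lem:open} also locates the difficulty precisely. If the unit ball lies in $\cD(\U)$, then finitely many listed balls cover it, and a search will find them. Hence, the unit-ball question of Theorem~\ref{thm:main} is equivalent to the halting problem. Convergent inner approximations are possible, but they cannot come with a computable stopping rule.

\section{Hardness under a nonzero error bound}\label{sec:np}

Corollary~\ref{cor:design}(iii) shows that the undecidable family contains extremely fragile systems. We now show that the gap remains hard when the stabilizable instances tolerate an error of order $1/N$. Here we allow several inputs. We combine the barrier with the hardness of quartic nonnegativity, a source of hardness also used in~\cite{ahmadi}.

\begin{theorem}\label{thm:np}
Consider rational multi-input bilinear systems with a stabilizable linear part, where $N$ and $m$ are part of the instance. It is NP-hard to distinguish the following two cases.
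\begin{enumerate}
\item[(a)] A state of norm one lies outside $\cD(\R^m)$.
\item[(b)] One smooth static feedback with $\|\mu\|\le1$ is globally stabilizing for~\eqref{eq:bilinear} for every locally Lipschitz remainder that satisfies~\eqref{eq:error} with $c_r=10^{-15}/N$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Part I: Reduction:} Take a graph with $\nu$ vertices, adjacency matrix $A_G$, and independence number $\alpha_G$, and an integer $\ell\in[1:\nu-1]$. It is NP-hard to decide whether $\alpha_G>\ell$~\cite{karp}. By the Motzkin--Straus theorem~\cite{motzkin}, the minimum of $x^\top(I+A_G)x$ over the standard simplex is $1/\alpha_G$. Define
\[
P(s)=\nu^{-2}\sum_{i,j}\bigl(\ell(I+A_G)_{ij}-1\bigr)s_i^2s_j^2=c^\top s^{\otimes4},
\]
where $\|c\|\le1$. If $\alpha_G\le\ell$, then $P\ge0$. Otherwise, the normalized indicator vector $s^*$ of an independent set of size $\ell+1$ satisfies $\|s^*\|=1$ and $P(s^*)\le-\nu^{-3}$.

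For $\dot s=-3s+u$ with $u\in\R^\nu$, the powers $\xi_j=s^{\otimes j}$ obey
\[
\dot\xi_j=-3j\xi_j+T_j(u)\xi_{j-1},\qquad j\in[1:4],
\]
where $\xi_0=1$, $T_j$ is linear in $u$, and $\|T_j(u)\|\le j\|u\|$. We treat $\xi=(\xi_1,\dots,\xi_4)$ as a free state and append
\[
\dot y=(1+y)u_0-c^\top\xi_4
\]
with one more input $u_0$. This bilinear system is constructed in polynomial time, has dimension $N\ge\nu^3$, and has a stabilizable linear part. If $P\ge0$, then $\xi(0)=0$ implies $c^\top\xi_4\ge0$ for all inputs. As in~\eqref{eq:voc}, the state $(0,-1)$ is then not null-controllable, so (a) holds.

\textit{Part II: Robust stabilization:} Suppose that $\alpha_G>\ell$. Let $Y=1+y$ and $\eps=10^{-3}$, take $\chi_0$ as in~\eqref{eq:feedback}, and set
\[
u_0=-\frac{yY}{y^2+Y^2},\qquad u=\eps\chi_0(Y)s^*.
\]
Then $\|u\|\le\min\{\eps,2\eps|y|\}$ and $\|(u_0,u)\|\le\min\{1,2|y|\}$. Thus $\|r\|\le3c_rV$ for $V=|y|+\|\xi\|$. The bilinear part of the $\xi$-equation has norm at most $4\eps\le1$, so this equation contracts at rate at least two. With $\psi=Y^2/(y^2+Y^2)$, we have $u_0Y=-\psi y$ and, almost everywhere,
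\[
\dot V\le-\psi|y|-\|\xi\|+\|u\|+6c_rV.
\]

If $|Y|\ge\frac18$, then $\psi\ge\frac1{82}$, and hence $\dot V\le-V/200$. This proves local exponential stability. The same decay holds if $|Y|\le\frac18$ and $V\ge2$, because then $\|\xi\|\ge7V/16$. So every solution eventually satisfies $V\le2$ and $\|r\|\le6c_r$, and later also $\|\xi\|\le\eps$.

From then on, $\dot Y\ge\frac78\cdot\frac1{82}-\eps-6c_r>0$ at $Y=\pm\frac18$. The solution therefore ends up permanently inside or permanently outside the band $|Y|\le\frac18$. Inside the band, $u=\eps s^*$ is constant. Let $\xi_j^*=(\eps s^*/3)^{\otimes j}$ be the corresponding equilibrium. If the solution stayed inside, we would have $\limsup\|\xi-\xi^*\|\le3c_r$ and
\[
\liminf_{t\to\infty}\dot Y\ge(\eps/3)^4\nu^{-3}-9c_r>0,
\]
which is impossible. Hence the solution ends up outside the band, where $V$ decays exponentially. This proves (b).
\end{proof}

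Scaling the state and the input by the same factor preserves~\eqref{eq:error} and the bilinear form. The unit sphere in (a) may therefore be replaced by any smaller sphere of rational radius. Unless $\mathrm P=\mathrm{NP}$, every sound polynomial-time design thus certifies only an arbitrarily small ball for some robustly and globally stabilizable system.

\section{Examples}\label{sec:examples}

\subsection{A jump of the maximal region}

Let $k=J=1$ and
\[
h_c(\tau)=\tau e^{-3\tau}(\gamma+\cos\tau).
\]
The system $\Sigma(c)$ has $24$ states, and the parameter $\gamma$ enters a single entry of $A$. For $\gamma\ge1$, the kernel is nonnegative, and no controller has the unit ball in its RoA. For every $\gamma<1$, we have $h_c(\pi)<0$, and the system is globally stabilizable. Near the barrier, the feedback~\eqref{eq:feedback} then emits pairs of short pulses about $\pi$ time units apart. A design that is robust for $c_r\ge1-\gamma$ must also work for the system with $\gamma=1$, so it cannot certify the unit ball.

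\subsection{Sums of three cubes}

Apply Lemma~\ref{lem:richardson} to
\[
Q(a,n)=(n_1^3+n_2^3+n_3^3-a)^2-1.
\]
This gives $k=8$ and a family of single-input bilinear systems $\Sigma(c(a))$ with integer matrices. By Theorem~\ref{thm:dichotomy}, the system with integer parameter $a$ is globally stabilizable if and only if $a$ is a sum of three integer cubes. The feedback encodes such a representation in the gaps between its pulses.

\section{Conclusion}\label{sec:conclusion}

We showed that an exact finite-dimensional Koopman model does not make nonlocal feedback design decidable, even with one input and a stabilizable linear part. Every sound terminating design is arbitrarily conservative on some globally stabilizable systems. For regular polynomial plants, an invariant dictionary does not restrict the sections of the maximal RoA. With several inputs, the gap remains NP-hard under an error bound of order $1/N$.

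These are worst-case statements, and they do not affect the validity of the guarantees in~\cite{source}. The dimension in Theorem~\ref{thm:main} comes from a Diophantine representation of the halting set, and we have not tried to make it small. Our linear parts are stabilizable but not controllable. It remains open whether the problem is decidable for controllable pairs $(A,B_0)$, and from which dimension on it becomes undecidable.

\end{document}
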